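# SHARP CONVERGENCE CONDITIONS FOR ADAPTIVE STRUCTURES WITH A SCALAR CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimate is the running mean of bounded observations with martingale noise. A scalar control is computed from it by a smooth rule with connected level sets and no critical points. Ljung (1972) showed that stability can be read off from a one-dimensional equation if the level sets are flat. We study how far this hypothesis can be relaxed.

If the response of the process to the control is only known to be Hölder continuous with exponent 1/2, it cannot be relaxed at all. Every other rule diverges with probability one for some process whose one-dimensional equation is globally stable. For exponents above 1/2 it suffices that each level set bounds a convex set, and the control then converges with probability one without any stability assumption. This weaker condition is necessary even for smooth responses, except at level sets that are saddle-shaped quadrics. The exception is real: Ljung's stability conclusion holds for all quadratic rules and $C^2$ responses.

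## TABLE OF CONTENTS

1. Adaptive structures with a scalar control
2. Description of the structure
3. Theorems on convergence
4. Necessity of the conditions
5. Applications
6. References

## 1. ADAPTIVE STRUCTURES WITH A SCALAR CONTROL

Many adaptive systems collect several averages in order to set one number, such as a feedback gain or a decision threshold. Let $x$ be the vector of averages and $c=f(x)$ the control. Let $g(c)$ be the limit of the averages when the control is frozen at $c$. Ljung [6] attaches two differential equations to such a system:

$$\dot x=-x+g(f(x)), \tag{E}$$

$$\dot c=-c+f(g(c)). \tag{C}$$

The estimator-oriented equation (E) governs the algorithm. The controller-oriented equation (C) is scalar and much easier to analyse.

Theorem 4.4 of [6] says that global asymptotic stability passes from (C) to (E) if $f$ is monotone on every segment, that is, if its level sets are flat. This covers the ratio used in the self-tuning regulator of [6]. It does not cover a variance, a covariance, or the automatic classifier of [6].

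Under the standing assumptions of chapter 2 we obtain the following results.

| Level sets of $f$ | Positive result | Counterexample with (C) globally stable |
|---|---|---|
| All flat | Convergence for all continuous $g$ | None |
| All bound convex sets, not all flat | Convergence for all $g\in C^\beta$, $\beta>1/2$ | $g\in C^{1/2}$, divergence with probability one |
| Some level set neither bounds a convex set nor is a saddle quadric | None of this kind | As above, and also $g\in C^\infty$ with a periodic orbit |

For two-dimensional estimates there are no saddle quadrics, so the classification is complete. In higher dimensions it is complete for $\beta\le1/2$. For $\beta>1/2$ we do not classify all rules with saddle quadric level sets, but we show that quadratic rules are true exceptions.

Later work has mainly addressed other parts of the problem. The passage from (E) to the algorithm has been greatly extended [7], [1]. Marcet and Sargent [8] use the local equivalence of a large and a small equation in least squares learning. Urn processes with several free parameters can approach periodic orbits [2], [4].

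The closest convergence theorem is that of Hill, Lane and Sudderth [5]: a two-colour urn converges for every continuous urn function. Their crossing argument is used below, and the first row of the table is essentially a combination of [5] and [6]. The other two rows and the theorem on quadratic rules appear to be new.

Chapter 2 fixes the setting. Chapter 3 contains the convergence theorems and chapter 4 the counterexamples. Some specific rules are examined in chapter 5.

## 2. DESCRIPTION OF THE STRUCTURE

Throughout, $X\subset\mathbb R^n$ is open and convex. The *rule* $f:X\to\mathbb R$ is $C^\infty$, its gradient never vanishes, and its level sets are connected.

The *response* is a continuous map $g:\mathbb R\to K$, where $K\subset X$ is compact and convex. For $0<\beta\le 1$ we write $g\in C^\beta$ if $|g(c)-g(c')|\le C|c-c'|^\beta$. The letter $C$ denotes constants that may change from line to line.

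Starting from $x_{k_0}\in K$, the algorithm is

$$c_k=f(x_k),\qquad x_{k+1}=x_k+\frac1{k+1}\big(g(c_k)+e_{k+1}-x_k\big). \tag{2.1}$$

The variables are adapted to a filtration $(\mathcal F_k)$. The observation $g(c_k)+e_{k+1}$ lies in $K$, and $E(e_{k+1}\mid\mathcal F_k)=0$. Put

$$H=f\circ g,\qquad h(c)=H(c)-c,\qquad F(x)=g(f(x))-x,\qquad u(x)=\nabla f(x)^TF(x).$$

Along a solution of (E) we write $c(t)=f(x(t))$, so that $\dot c=u$. Solutions need not be unique, and stability statements refer to all of them. A solution that is bounded in backward time satisfies

$$x(t)=\int_0^\infty e^{-r}g(c(t-r))\,dr. \tag{2.2}$$

The stationary points of (E) are the points $g(c)$ with $h(c)=0$. Since $H$ is bounded, (C) is globally asymptotically stable exactly when $h$ has a single zero.

**Definition.** The rule is *safe* for a class of responses if the following hold for every $g$ in the class.

(I) For every start and every noise as above, $x_k$ converges with probability one to a stationary point of (E).

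(II) If (C) is globally asymptotically stable, then so is (E).

**Definition.** A level $c$ is *convex* if $\{f\le c\}$ is convex, and *concave* if $\{f\ge c\}$ is convex. It is *one-sided* if at least one of these holds, and *flat* if both hold.

Ljung's hypothesis is that all levels are flat. The substitution $f\to-f$, $g(c)\to g(-c)$ leaves (E) unchanged and interchanges convex and concave levels.

The curvature of the level sets is described by

$$N=\nabla f/|\nabla f|,\qquad P=I-NN^T,\qquad S=Pf_{xx}P/|\nabla f|.$$

A level set is a *saddle quadric* if it lies in the zero set of a polynomial of degree two and $S$ is indefinite at all its points. This requires $n\ge3$.

We use three elementary facts.

**(a)** Let $c$ be convex, $f(x)=c$ and $f(p)\le c$. Then $\nabla f(x)^T(p-x)\le0$, with strict inequality if $f(p)<c$. Indeed, the tangent hyperplane supports $\{f\le c\}$. In particular $S(x)\ge0$.

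**(b)** The convex levels form a closed subset of $f(X)$. Suppose $f\le c$ at the ends of a segment and $f>c$ somewhere on it. Since $\nabla f\ne0$, a small move of the ends makes all inequalities strict, so nearby levels are not convex either.

**(c)** A level is flat exactly when its level set is a hyperplane section of $X$. By connectedness this is equivalent to $S=0$ on the level set.

## 3. THEOREMS ON CONVERGENCE

### 3.1. Heuristic approach

If $g$ is smooth and $\dot c=0$, then $\ddot c=\dot x^Tf_{xx}\dot x$. On convex levels the control should therefore have no local maxima, and so should be unable to oscillate.

For a rough response there is a competing effect. A change $d$ in the control moves $g$ by about $d^\beta$. Curvature converts this into a further change $d^{2\beta}$ in the control. This suggests that $\beta=1/2$ is critical.

### 3.2. The case of one-sided levels

**THEOREM 3.1**

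i) If all levels are flat, the rule is safe for all continuous responses.

ii) If all levels are one-sided and $\beta>1/2$, the rule is safe for all responses in $C^\beta$.

The stationary points are not assumed to be isolated.

We first treat perturbed paths, in the manner of [1]. A continuous path $x:[0,\infty)\to K$ is an *approximate solution* if

$$\sup_{0\le\tau\le1}\Big|x(t+\tau)-x(t)-\int_t^{t+\tau}F(x(r))\,dr\Big|\to0\qquad(t\to\infty).$$

By the Arzelà–Ascoli theorem, any translates $x(t_j+\cdot)$ with $t_j\to\infty$ have a subsequence converging locally uniformly to a solution of (E) in $K$, defined on all of $\mathbb R$. We call it a *limit solution*.

**LEMMA 1**

Let $f$ and $g$ be as in i) or ii). Let $\underline c$ and $\bar c$ be the lower and upper limits of $f$ along an approximate solution. Then $h=0$ on $[\underline c,\bar c]$.

**PROOF**

If $\underline c=\bar c$, apply (2.2) to a limit solution. So assume that $J=(\underline c,\bar c)$ is not empty.

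*Step 1: levels are crossed in both directions.* Let $c_1\in J$ with $h(c_1)\neq0$, and let $\delta>0$ be small. We claim that some limit solution has $u<0$ at a level within $\delta$ of $c_1$.

The path passes from level $c_1+\delta$ to level $c_1$, staying between them, at arbitrarily late times. Translate the ends of these passages to time $0$. If their durations have a bounded subsequence, the limit solution makes the same passage, which proves the claim.

Otherwise the limit solution has $c(0)=c_1$ and $c_1\le c(t)\le c_1+\delta$ for $t\le0$. If $u\ge0$ for all $t\le 0$, then $c\equiv c_1$ there, and (2.2) gives $h(c_1)=0$. This proves the claim. The same argument gives a limit solution with $u>0$.

If $c_1$ were convex with $h(c_1)<0$, then (a) and compactness would give $u<0$ on all nearby levels in $K$. Hence, within $J$,

$$h\ge0\text{ on convex levels},\qquad h\le0\text{ on concave levels}. \tag{3.1}$$

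This settles case i).

In case ii), suppose that $h(c_1)\ne0$ for some $c_1\in J$. By symmetry let $h(c_1)>0$, so that $c_1$ is not concave. Let $b$ be the smallest concave level in $(c_1,\bar c)$, or $b=\bar c$ if there is none. By (b) and (3.1), there is $a<c_1$ such that all levels in $[a,b]$ are convex and have $h\ge0$. Fix a limit solution with $a<c(0)<b$ and $\dot c(0)<0$.

*Step 2: $c(t)\le b$ for $t\le0$.* This is clear if $b=\bar c$. Otherwise $b$ is flat, so $f-b=\omega\ell$ with $\ell$ affine and $\omega$ smooth and positive. At $x\in K$ with $f(x)=c\in[a,b]$,

$$u=\omega(x)\big(\ell(g(c))-\ell(x)\big)+\ell(x)\nabla\omega(x)^TF(x).$$

Here $|\ell(x)|\le C(b-c)$. Also $\ell(g(c))\ge-C(b-c)$, because $H(c)\ge c$. Thus $\frac{d}{dt}(b-c)\le C(b-c)$. By Gronwall's inequality no solution can pass from level $b$ to a lower level.

*Step 3: $c$ is non-increasing for $t\le0$.* Suppose not. Since $\dot c(0)<0$, there is then a compact time interval on which the maximum $c_m\in(a,b]$ of $c$ exceeds both end values. Let $\tau$ be the last time in this interval at which $c=c_m$.

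For small $d>0$, let $t_-$ be the last time before $\tau$, and $t_+$ the first time after $\tau$, at which $c=c_m-d$. Put

$$p=g(c_m-d),\qquad W(t)=N(x(t))^T(p-x(t)).$$

At $t_\pm$ we have $W=\dot c/|\nabla f|$. In particular $W(t_-)\ge0$. Splitting $\dot x$ into tangential and normal parts gives

$$\dot W=(p-x)^TS\,(g(c)-x)+\dot c\,\psi(x),\qquad \psi(x)=\frac{(p-x)^TN_xN-1}{|\nabla f|}.$$

Since $S\ge0$, the first term is at least

$$-\tfrac14(g(c)-p)^TS(g(c)-p)\ge-Cd^{2\beta}.$$

Integration by parts bounds the second:

$$\int_{t_-}^{t_+}\dot c\,\psi(x)\,dt=-\int_{t_-}^{t_+}(c-c_m+d)\,\frac{d}{dt}\psi(x)\,dt\ge-Cd.$$

The constants do not depend on $d$. Consequently $\dot c(t_+)\ge-Cd$.

The function $\Delta(t)=\max_{\tau\le r\le t}(c_m-c(r))$ is Lipschitz continuous. Where its derivative exists and is positive, $t$ is the time $t_+$ for $d=\Delta(t)$, and $\dot\Delta=-\dot c$. Hence $\dot\Delta\le C\Delta$ almost everywhere near $\tau$. So $\Delta=0$ near $\tau$, contrary to the choice of $\tau$.

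*Step 4: the descent cannot start.* By steps 2 and 3, $c(t)$ has a limit as $t\to-\infty$. By (2.2), $F(x(t))\to0$ as $t\to-\infty$. The continuous function $U(t)=\sup_{r\le t}|\dot c(r)|$ therefore tends to zero at $-\infty$, while $U(0)>0$. Again by (2.2),

$$|F(x(t))|\le C\int_0^\infty e^{-r}\big(rU(t)\big)^\beta dr\le CU(t)^\beta.$$

Taylor's formula gives $0\le h(c)\le\dot c+C|F(x)|^2$. Since $\dot c\le0$, it follows that $U(t)\le CU(t)^{2\beta}$ for $t\le0$. But $2\beta>1$ and $U$ takes arbitrarily small positive values. This contradiction shows that $h=0$ on $J$. Q.E.D.

**PROOF OF THEOREM 3.1**

The series $\sum e_k/k$ converges with probability one. Linear interpolation of $x_k$ at the times $\sum_{i\le k}1/i$ therefore gives an approximate solution. Moreover,

$$c_{k+1}=c_k+\frac{u(x_k)}{k+1}+\zeta_k,\qquad \zeta_k=\frac{\nabla f(x_k)^Te_{k+1}}{k+1}+O(k^{-2}),$$

and $\sum\zeta_k$ converges with probability one.

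Suppose that $\underline c<\bar c$. By (b), some subinterval consists entirely of convex levels or entirely of concave levels, say convex. By lemma 1, $h=0$ on it, so $u\le0$ there by (a). It can then be crossed upwards only finitely often, a contradiction.

Hence $c_k$ converges to a zero $c_\infty$ of $h$. By (2.2) every limit solution equals $g(c_\infty)$. This proves (I).

For (II), let $c^*$ be the only zero of $h$ and put $x^*=g(c^*)$. We may enlarge $K$ to contain any given initial point and a neighbourhood of $x^*$. By lemma 1 and (2.2), all approximate solutions converge to $x^*$.

If $x^*$ were unstable, there would be solutions $x^j$ with $x^j(0)\to x^*$ that leave a fixed ball around $x^*$. Follow $x^j$ until it has left the ball and returned to within $1/j$ of $x^*$. Then move linearly to $x^{j+1}(0)$ in unit time, and repeat. This is a divergent approximate solution, which is impossible. Q.E.D.

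### 3.3. The case of a quadratic rule

On saddle-shaped level sets the control can have both maxima and minima. For quadratic rules a different mechanism prevents cycles.

**THEOREM 3.2**

Let $f$ be a polynomial of degree two, of any signature, and let $g$ be twice continuously differentiable. Then every non-empty compact invariant set of (E) contains a stationary point. In particular, there is no non-constant periodic solution.

If (C) is globally asymptotically stable, then so is (E), and $x_k$ converges with probability one.

**PROOF**

Write $f(p)=f(x)+\nabla f(x)^T(p-x)-Q(p-x)$, where $Q$ is a quadratic form. Then

$$u=h(c)+Q(g(c)-x). \tag{3.2}$$

Consider two pieces of solutions on which $u\neq0$. Parametrize them by the level $c$, with positions $x_i,x_j$, times $t_i,t_j$ and speeds $u_i,u_j$. Put $d=x_i-x_j$, and let $Q(\cdot,\cdot)$ be the associated bilinear form. By (3.2),

$$2Q(d,g-x_i)=u_j-u_i-Q(d),\qquad 2Q(d,g-x_j)=u_j-u_i+Q(d).$$

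Since $dx_i/dc=(g-x_i)/u_i$ and $dt_i/dc=1/u_i$, the quantity $E_{ij}=e^{t_i+t_j}Q(x_i-x_j)$ satisfies

$$\frac{dE_{ij}}{dc}=e^{t_i+t_j}\,\frac{(u_i-u_j)^2}{u_iu_j}. \tag{3.3}$$

Let $M$ be a non-empty compact invariant set without stationary points. At a zero of $u$, (3.2) gives $\dot u=-2Q(g(c)-x)=2h(c)$. If this also vanished, $f$ would be constant on the line through $x$ and $g(c)$. The solution would be $g(c)+e^{-t}(x-g(c))$, which leaves $M$ in backward time. So all zeros of $u$ along solutions in $M$ are simple.

No solution in $M$ has $c$ monotone on a half-line, since it would then converge to a stationary point. Each solution is therefore an infinite succession of rises and falls. The height of a rise or fall depends continuously on its starting point in the compact set $M\cap\{u=0\}$. Choose one of least height. By symmetry let it be a rise, from level $a$ to level $b$.

Give this rise index 1, the preceding fall index 0, and the following fall index 2. Both falls cover $[a,b]$. Pieces 0 and 1 meet at $a$, and pieces 1 and 2 meet at $b$, so $E_{01}(a)=E_{12}(b)=0$.

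By (3.3), $E_{01}$ and $E_{12}$ are strictly decreasing. Hence

$$E_{02}(a)=E_{12}(a)>0>E_{01}(b)=E_{02}(b).$$

But (3.3) also shows that $E_{02}$ is non-decreasing. This contradiction proves the first assertion.

Now let $c^*$ be the only zero of $h$. Every $\omega$-limit set contains $x^*=g(c^*)$, so only local asymptotic stability remains to be proved. The Jacobian $-I+g'\nabla f^T$ has the eigenvalue $h'(c^*)\le0$, and its other $n-1$ eigenvalues equal $-1$. This suffices if $h'(c^*)<0$.

If $h'(c^*)=0$, it suffices to prove asymptotic stability on a centre manifold [3, chapter 1]. This is a curve tangent to $g'(c^*)$, and $\nabla f^Tg'=1$ at $x^*$. On it, $c$ is a coordinate and $|F|\le C|u|$. By (3.2), $u=h(c)+O(u^2)$, so $u$ has the sign of $h(c)$, which is that of $c^*-c$.

Thus (E) is globally asymptotically stable. Convergence of the bounded algorithm (2.1) then follows from [6, theorem 3.1]. Q.E.D.

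**Remark.** We do not prove (I) for quadratic rules with saddle-shaped level sets when $h$ has several zeros.

## 4. NECESSITY OF THE CONDITIONS

Each example in this chapter violates both (I) and (II). Note that if $c_k$ converges, then almost surely $x_k$ converges to a stationary point, by (2.2).

### 4.1. Responses with Hölder exponent one half

**THEOREM 4.1**

Suppose that some level is not flat. Then there are a set $K$, a response $g\in C^{1/2}$, and bounded, independent, identically distributed noise such that

i) (C) is globally exponentially stable, and $H\circ H$ is constant;

ii) the only stationary point of (E) is unstable;

iii) for every $k_0$ and every $x_{k_0}\in K$, the control $c_k$ diverges with probability one.

By i), the frozen-control iteration $c\mapsto H(c)$ finds the right control in two steps.

Part iii) belongs with results on the avoidance of unstable points, such as Pemantle's [10], and shares their final escape argument. Here, however, there is no linearization, and a whole sector of solutions converges to the stationary point. The response is chosen so that these solutions decay faster than the noise.

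**PROOF**

By (c), there are $x^*$ and $v\perp\nabla f(x^*)$ with $v^Tf_{xx}(x^*)v\ne0$. Replace $f$ by $\pm(f-f(x^*))$ and scale $v$. On the plane $x=x^*+sv+z\nabla f(x^*)/|\nabla f(x^*)|^2$ we then have

$$f=z-s^2+o(|z|+s^2).$$

Let $K\subset X$ be a small rectangle $0\le s\le\rho$, $|z|\le\rho$ in this plane. Define

$$g(c)=\big(5\sqrt{\tilde c},\,19\tilde c\big),\qquad \tilde c=\min(c^+,c_0),\qquad e_k=(0,\pm\sigma),$$

with independent fair signs. Take $c_0>0$ and $0<\sigma\le1/2$ so small that the observations lie in $K$.

We have $H(c)=0$ for $c\le0$. If $c_0$ is small, $H(c)=-6\tilde c+o(\tilde c)<0$ for $c>0$. Thus $ch(c)\le-c^2$ and $H\circ H=0$, which proves i).

Put $w=s^2$ and $y=(w,z)$. Then (2.1) becomes

$$y_{k+1}=y_k+\frac{\Phi(y_k)+r_k+e_{k+1}}{k+1}, \tag{4.1}$$

$$\Phi(w,z)=\Big(10\sqrt{w(z-w)^+}-2w,\ \ 19(z-w)^+-z\Big).$$

For each $\varepsilon>0$ there is a neighbourhood $V$ of $x^*$ such that $|r_k|\le\varepsilon|y_k|$ when $x_k\in V$ and $k$ is large. Similarly, (E) becomes $\dot y=\Phi(y)+o(|y|)$. The field $\Phi$ is continuous and positively homogeneous of degree one on the half-plane $w\ge0$.

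*Step 1: a sector of escape.* Let $q(y)=z-2w$. If $q(y)\ge0$, then $p=z-w\ge w$, and

$$q(\Phi(y))=p+(\sqrt p-\sqrt w)(17\sqrt p-3\sqrt w)\ge p\ge|y|/3. \tag{4.2}$$

Near $x^*$, a positive value of $q$ therefore grows exponentially along (E). This proves ii). We take $\varepsilon\le1/10$, so that also $q(\Phi(y_k)+r_k)\ge0$ when $q(y_k)\ge0$, $x_k\in V$ and $k$ is large.

*Step 2: the homogeneous equation.* Consider any non-zero solution of $\dot y=\Phi(y)$ in the half-plane. Where $z>w>0$, put $m=\sqrt{z/w-1}$. Then

$$\frac d{dt}\frac zw=1-10m+20m^2-10m^3.$$

This polynomial is convex on $[1/7,1/2]$, with end values $-17/343$ and $-1/4$. So the sector $\frac{50}{49}w\le z\le\frac54w$ is crossed, in at most a fixed time $T_0$, towards

$$D=\{z\le\tfrac{50}{49}w\}.$$

A solution in $D$ lies in $D^\circ=\{z<\frac{50}{49}w\}$ at all later times. In $D$ we have $\dot w\le-\frac47w$ and $\dot z\ge-z$, which give $|y(t)|\le Ce^{-4t/7}|y(0)|$.

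If instead $y(T)\notin D^\circ$, then $z\ge\frac54w$ on $[0,T-T_0]$, and there $\dot z\ge2z$.

Since $4/7>1/2$, we can fix a large integer $L$ such that, with $T=\log L$,

- if $y(0)\in D$, then $y(T)\in D^\circ$ and $\sqrt L\,|y(T)|\le\frac14|y(0)|$;
- if $y(T)\notin D^\circ$, then $|y(T)|\ge4|y(0)|$.

*Step 3: descent to the noise level.* Block $j$ consists of the times from $k_j=L^j$ to $k_{j+1}$. Put

$$Y_j=\sqrt{k_j}\,y_{k_j},\qquad \xi_j=\sqrt{k_j}\max_{k_j<l\le k_{j+1}}\Big|\sum_{k_j<i\le l}e_i/i\Big|.$$

The variable $\xi_j$ is independent of $\mathcal F_{k_j}$, and $E\xi_j\le2\sigma$ by Doob's inequality. Call the block *quiet* if $\xi_j\le\varepsilon|Y_j|$.

For sufficiently small $\varepsilon$ and large $j$, every quiet block spent in $V$ satisfies

$$\begin{aligned}Y_j\in D\ &\Longrightarrow\ Y_{j+1}\in D\ \text{ and }\ |Y_{j+1}|\le\tfrac12|Y_j|,\\ Y_{j+1}\notin D\ &\Longrightarrow\ |y_{k_{j+1}}|\ge2|y_{k_j}|.\end{aligned} \tag{4.3}$$

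Otherwise take violating blocks with $\varepsilon\to0$ and $j\to\infty$, and divide (4.1) by $|y_{k_j}|$. By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges to a solution of $\dot y=\Phi(y)$ on $[0,T]$. This solution contradicts step 2.

Fix such $\varepsilon$ and $V$, put $B=16\sigma/\varepsilon$, and let $j$ be large. Call $i\ge j$ *live* if $|Y_j|,\dots,|Y_i|>B$ and blocks $j,\dots,i-1$ were quiet and spent in $V$. This event belongs to $\mathcal F_{k_i}$.

By (4.3), along the live indices $|Y_i|$ at least doubles while it is outside $D$, and at least halves once it is inside. Since $y_k$ is bounded, there are only finitely many live indices, and

$$\sum_{i\text{ live}}1/|Y_i|\le4/B.$$

By Markov's inequality, the probability given $\mathcal F_{k_j}$ that some live block is not quiet is at most $(2\sigma/\varepsilon)(4/B)=1/2$. So with conditional probability at least $1/2$, the estimate either leaves $V$ or reaches a time $k\ge k_j$ with $|y_k|\le B/\sqrt k$.

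*Step 4: escape from the noise level.* Let $k$ be the first such time. Let $M_l$ be the second component of $\sqrt k\sum_{k<i\le l}e_i/i$, and let $k'=\lfloor(1+\eta)k\rfloor$, where $0<\eta\le1$. Consider the event

$$\max_{k\le l\le k'}|M_l|<3B+4,\qquad M_{k'}>3B+3,\qquad \inf_{l\ge k'}(M_l-M_{k'})\ge-1. \tag{4.4}$$

Suppose it occurs and the estimate stays in $V$. Gronwall's inequality bounds $\sqrt k\,|y_l|$ for $k\le l\le k'$ by a constant independent of $\eta$. We can therefore fix $\eta$ so small that the terms $\Phi+r$ change $\sqrt k\,q$ by at most 1 during these steps.

Since $\sqrt k\,q(y_k)\ge-3B$, we get $\sqrt k\,q(y_{k'})\ge2$. By step 1 and induction, $\sqrt k\,q(y_l)\ge1$ for all $l\ge k'$. Thus $x_l$ does not converge to $x^*$.

By the functional central limit theorem, the first two conditions in (4.4) have probability bounded below for large $k$. The third is independent of them and has probability at least $1-\sigma^2$, by Kolmogorov's inequality. So (4.4) has probability at least some $\delta>0$.

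Let $A$ be the event that $x_l\to x^*$ and that $x_l\in V$ from a given time on. We have shown that $P(A\mid\mathcal F_{k_j})\le1-\delta/2$ for all large $j$. Lévy's zero–one law gives $P(A)=0$. A countable union proves iii). Q.E.D.

**Corollary.** For $0<\beta\le1/2$, the rule is safe for $C^\beta$ if and only if it satisfies the hypothesis of [6, theorem 4.4]. The same equivalence holds for (I) alone and for (II) alone.

### 4.2. Smooth responses

**THEOREM 4.2**

Suppose that some level is not one-sided and that its level set is not a saddle quadric. Then there are a set $K$ and a Lipschitz response $g\in C^\infty$ such that

i) (C) is globally asymptotically stable, with $h'<0$ at its stationary point;

ii) (E) has a non-constant periodic solution;

iii) for $x_{k_0}$ in a non-empty relatively open subset of $K$, and for every admissible noise, $c_k$ diverges with probability at least $1-C/k_0$.

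The proof uses a plane section with an inflection. The quadric case of the next lemma is a version of the cubic form theorem of Maschke, Pick and Berwald, extended to degenerate hypersurfaces by Nomizu and Pinkall [9]. We include a proof.

**LEMMA 2**

Let $\Sigma$ be a level set as in theorem 4.2. Then some plane, with affine coordinates $(s,z)$, contains an arc $z=\phi(s)$ of $\Sigma$ along which $f_z>0$ and $\phi''$ takes both signs.

**PROOF**

A *chart* is a piece of $\Sigma$ that is a graph $z=\phi(\xi)$ over a convex open subset of $\mathbb R^{n-1}$, in affine coordinates with $f_z>0$ on the graph. The form $\phi''$ has the same signature as $-S$ on the tangent space. Suppose the lemma fails. Then, in every chart, $\phi$ is convex or concave on each line.

*Case 1: $S$ is semidefinite at each point.* No chart contains both a positive and a negative eigenvalue of $\phi''$. Otherwise, move the two points slightly so that their difference lies in neither kernel. The second derivative along the line joining them would then take both signs.

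Let $\Sigma_+$ and $\Sigma_-$ be the closures in $\Sigma$ of the sets where $S$ has a positive, respectively negative, eigenvalue. They are therefore disjoint.

We use Tietze's theorem that a closed, connected, locally convex subset of $\mathbb R^n$ is convex [11]. Consider a locally convex set that is closed in $X$, and a path in it. Applied to a component of its intersection with the convex hull of the path, the theorem shows that the set contains the segment between the ends of the path.

If $\Sigma_-$ is empty, the sublevel set is locally convex. It is path connected because $\Sigma$ is. Hence the level is convex, contrary to assumption. Likewise $\Sigma_+$ is not empty.

Take a smooth path in $\Sigma$ from $\Sigma_+$ to $\Sigma_-$ whose interior avoids both. Along it $S=0$, so the tangent hyperplane $\Pi$ is constant.

The set where $\Sigma$ is tangent to $\Pi$ is closed in $X$. It is locally convex, being locally the set of minimizers of a convex function or of maximizers of a concave one. It therefore contains the segment between the ends of the path. Over a thin convex neighbourhood of this segment we obtain a chart containing eigenvalues of both signs, a contradiction.

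*Case 2: $S$ is indefinite at some point.* Take a small chart around it. If $\phi''(v,v)=0$, then $\phi'''(v,v,v)=0$, since otherwise there is an inflection.

A polynomial that vanishes on the null cone of an indefinite quadratic form is divisible by that form. Hence there is a smooth one-form $\lambda$ with

$$\phi_{ijk}=\lambda_i\phi_{jk}+\lambda_j\phi_{ik}+\lambda_k\phi_{ij}.$$

Put $T_{il}=\partial_l\lambda_i-\lambda_i\lambda_l$. Contracting the identity $\phi_{ijkl}=\phi_{ijlk}$ with $v_iv_jv_kw_l$ gives

$$\big(3T(v,w)-T(w,v)\big)\phi''(v,v)=2T(v,v)\,\phi''(v,w).$$

Thus $T(v,v)=0$ for null vectors outside the kernel of $\phi''$, and by continuity on the whole null cone. So the symmetric part of $T$ is a multiple of $\phi''$. Substituting this back shows that the antisymmetric part vanishes.

It follows that $\lambda=-d\log\omega$ for a positive function $\omega$, and that $\omega''=-\omega T=\kappa\phi''$ for a function $\kappa$. Differentiation gives $\kappa_k\phi_{ij}=\kappa_j\phi_{ik}$. Since $\phi''$ has rank at least two, $\kappa$ is constant. Hence $\omega=\ell+\kappa\phi$ with $\ell$ affine. Along every line,

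$$(\ell\phi+\tfrac12\kappa\phi^2)'''=\omega\phi'''+3\omega'\phi''=0.$$

So $\ell\phi+\frac12\kappa\phi^2$ is a polynomial of degree at most two. Near each point where $S$ is indefinite, $\Sigma$ is therefore a regular piece of a quadric, and in particular analytic.

Fix one such quadric $\Psi=0$. Let $\Sigma_0$ be the non-empty open set of points of $\Sigma$ near which $S$ is indefinite and $\Psi|_\Sigma=0$. At regular points of the quadric, which are dense in $\Sigma_0$, we have $S=\pm P\Psi_{xx}P/|\nabla\Psi|$.

At every regular point of the quadric, the tangential part of $\Psi_{xx}$ has the signature of the homogenized form of $\Psi$, less one positive and one negative square. So the homogenized form has at least two squares of each sign.

Let $x\in\Sigma$ be a limit point of $\Sigma_0$. If $\nabla\Psi(x)=0$, then $\Psi$ is a quadratic form centred at $x$ with at least two squares of each sign. Its restrictions to hyperplanes are bounded away from zero, so $S$ would be unbounded near $x$. Thus $x$ is a regular point and $S(x)$ is indefinite. By analyticity $x\in\Sigma_0$.

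Hence $\Sigma_0=\Sigma$, and $\Sigma$ is a saddle quadric, contrary to assumption. Q.E.D.

**PROOF OF THEOREM 4.2**

*Step 1: normalization.* Work in the plane of lemma 2, and shift $f$ so that the level is zero. The derivative $\phi'$ is not monotone. After reflecting $s$ if necessary, its value at some point is smaller than at a point on each side.

By Sard's theorem we can choose a regular value of $\phi'$ in between, and an interval on which $\phi'$ is below this value, with equality at the ends. An affine change of coordinates preserving $f_z>0$ then gives

$$\phi(\pm1)=\mp1,\qquad\phi'(\pm1)=0,\qquad\phi'<0\text{ on }(-1,1),\qquad\phi''(-1)<0<\phi''(1).$$

Choose $\theta\in(0,1)$ with $\phi''>0$ on $[\theta,1]$ and $\phi''<0$ on $[-1,-\theta]$. Choose $\eta_0\in(0,1)$ so small that

$$|\phi(s)+\eta_0s|<1\qquad(|s|\le1), \tag{4.5}$$

and that the tube $|s|\le1$, $|z-\phi(s)|\le2\eta_0$ lies in $X$ and has $f_z>0$. Let $K\subset X$ be a compact convex neighbourhood of this tube in the plane. For small $c$, the level curve in the tube is a graph $z=Z(s,c)$.

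*Step 2: the response.* Small positive constants $\kappa,\epsilon,\rho$ will be chosen in this order. Take smooth odd functions $\gamma,\eta,\chi$ as follows.

- $\gamma$ decreases from $0$ to $-1$ on $[0,1]$, with $\gamma'(0)<0$. It equals $-1$ on $[1,2]$, increases to $\theta$ on $[2,3]$, and is constant afterwards.
- $\eta=\eta_0\gamma$ on $[0,1]$. It increases from $-\eta_0$ to $-\rho^3$ on $[1,2]$, and is constant afterwards.
- $\chi(v)=v$ on $[0,4]$. It satisfies $0\le\chi(v)\le v$ for $v\ge0$, and is constant for $v\ge5$.

With $v=c/\epsilon$, define

$$g(c)=\Big(\gamma(v),\ Z\big(\gamma(v),\epsilon\chi(v)\big)+\eta(v)\Big).$$

For $c>0$ we have $\eta(v)<0$, so $H(c)<\epsilon\chi(v)\le c$. Similarly $H(c)>c$ for $c<0$. Also $h'(0)=f_z\eta'(0)/\epsilon<0$. This proves i).

The plane is invariant for (E). For $|s|\le1$ and $|v|\le4$, the equation reads

$$\dot s=\gamma(v)-s,\qquad\epsilon\dot v=f_z\cdot\big(\eta(v)+G(s,\gamma(v),\epsilon v)\big),$$

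$$G(s,p,c)=Z(p,c)-Z(s,c)-Z_s(s,c)(p-s).$$

*Step 3: a region that cannot be entered.* Put

$$r(v)=\begin{cases}\gamma(v)-\rho,&-3\le v\le-1,\\ 1-\rho-\kappa(v+1),&-1\le v\le3,\end{cases}$$

$$R=\{|v|\le3,\ -r(-v)\le s\le r(v)\}.$$

If $2\rho+4\kappa<1-\theta$, the two sides of $R$ do not meet, and the stationary point $s=v=0$ is interior to $R$. We show that the field points strictly outwards on each edge.

*The edge $s=r(v)$, $-1\le v\le3$.* We have

$$\eta(v)+G(1,\gamma(v),0)=\eta(v)+\phi(\gamma(v))+1.$$

This is positive on $[-1,1]$ by (4.5). It is at least $2-\eta_0$ on $[1,2]$, and at least $\phi(\theta)+1-\rho^3$ on $[2,3]$. So it has a positive lower bound independent of small $\rho$.

By continuity we can fix $\kappa$ so that $\epsilon\dot v\ge1/C$ on this edge for all small $\epsilon$ and $\rho$. Then $\dot s+\kappa\dot v\ge-2+\kappa/(C\epsilon)$. Fix $\epsilon$ so small that this is positive, and that $Z_{ss}$ has the sign of $\phi''$ for $\theta\le|s|\le1$, $|c|\le3\epsilon$.

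*The edge $s=r(v)$, $-3\le v\le-1$.* Here $\dot s=\rho$. On $[-2,-1]$ we have $r'=0$. On $[-3,-2]$ we have $\eta=\rho^3$ and $G=O(\rho^2)$. In both cases

$$\dot s-r'(v)\dot v\ge\rho-C\rho^2/\epsilon>0$$

for small $\rho$.

*The edge $v=3$.* Here $\gamma=\theta$ and $\theta+\rho\le s\le1$. Therefore $\eta+G\ge-\rho^3+\rho^2/C>0$ for small $\rho$, so $\dot v>0$.

The other edges follow from the substitution $(s,z,c)\to(-s,-z,-c)$, which preserves all the hypotheses. At each corner, $R$ is locally defined by the two adjacent inequalities together, and the flow violates both.

Hence a solution starting in $K\setminus\operatorname{int}R$ lies in $K\setminus R$ at all positive times. The compact set $K\setminus\operatorname{int}R$ has no stationary point. The Poincaré–Bendixson theorem gives ii).

*Step 4: the algorithm.* By compactness, these solutions have distance at least some $d>0$ from $R$ for $1\le t\le2$. Divide the times $\sum_{i\le k}1/i$ into consecutive intervals of length between 1 and 2.

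Since $F$ is Lipschitz continuous, Gronwall's inequality gives $\delta>0$ with the following property. If $k_0$ is large and

$$\sup_l\Big|\sum_{k_0<i\le l}e_i/i\Big|\le\delta,$$

then on each interval the algorithm stays within $d/2$ of the solution with the same initial value.

If $x_{k_0}\in K\setminus R$, induction shows that the estimate is outside $R$ at the end of every interval. It cannot then converge to the stationary point. By Kolmogorov's inequality, the displayed bound fails with probability at most $C/k_0$. This proves iii). Q.E.D.

**Corollary.** Let $\beta>1/2$, and suppose that no level set is a saddle quadric, as is always the case for $n=2$. Then the rule is safe for $C^\beta$ if and only if all levels are one-sided. The same equivalence holds for (I) alone and for (II) alone.

## 5. APPLICATIONS

**Example 1. Feedback from moments**

The variance $f=x_2-x_1^2$ has concave levels that are not flat. It is therefore safe for $C^\beta$ exactly when $\beta>1/2$.

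The counterexample can be realized with actual sample moments. Take $x^*=(0,1)$ in theorem 4.1. An observation $(p_1,p_2)$ near $x^*$ is the average of $(Y,Y^2)$ over the two readings $Y=p_1\pm\sqrt{p_2-p_1^2}$.

The covariance $f=x_3-x_1x_2$ has no one-sided level. Nevertheless, theorem 3.2 excludes periodic solutions and gives (II) for every $C^2$ response. The exception for saddle quadrics therefore cannot be removed from theorem 4.2.

The third central moment $f=x_3-3x_1x_2+2x_1^3$ has level sets that are saddle-shaped irreducible cubics. By theorem 4.2, some smooth response makes (E) oscillate although (C) is globally asymptotically stable. So theorem 3.2 does not extend to degree three.

**Example 2. The automatic classifier**

The classifier in [6, chapter 5] sets its threshold from the estimated class means and variances:

$$f=\tfrac12(m_A+m_B)+\alpha\big(\sqrt{v_A}-\sqrt{v_B}\big),\qquad v_A,v_B>0.$$

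For $\alpha=0$ all levels are flat. For $\alpha\ne0$ the matrix $S$ is indefinite everywhere.

In the latter case, each plane on which $m_B$ and $v_A+v_B=2\tau$ are constant cuts a level set in a curve

$$m_A=\text{const}-2\alpha\big(\sqrt{\tau+s}-\sqrt{\tau-s}\big).$$

This curve has an inflection and lies on no conic. A quadric containing the level set would have to contain all these planes, which is impossible.

Theorem 4.2 therefore applies for every $\alpha\neq0$. The form of the threshold and the smoothness of the response cannot by themselves justify replacing (E) by (C). Any such justification must use the way the response arises from a distribution of samples. Whether those particular responses can produce oscillations is not decided here.
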